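# Exact denominators in the short time expansion of the Kardar-Parisi-Zhang equation, and intersection numbers modulo a prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krajenbrink, Le Doussal and Prolhac expanded the generating function of the droplet KPZ height, and of linear statistics of the Airy point process, up to order $t^3$. They conjectured that the universal coefficients of this formal expansion, suitably normalized, are integers to all orders. We determine how far this holds. The coefficients of order $t^{r/2}$ are all integers if and only if $r\le 9$, and those of the $n$-th cumulant are all integers if and only if $n\le3$. The least common denominator of all coefficients up to order $t^m$ is exactly the product of the primes between $5$ and $m$. The coefficients are multiples of Witten–Kontsevich intersection numbers, and in large genus $g$ the logarithm of their least common denominator has order $\sqrt g$. The main tool is a congruence for the KdV hierarchy. For a prime $p\ge5$, it expresses the leading $p$-adic part of the Witten–Kontsevich solution, restricted to the first $p$ times, through the genera below $(p-1)/2$.

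## I. Introduction and main results

### A. Overview

The one-point distribution of the Kardar-Parisi-Zhang (KPZ) equation with droplet initial condition is known at all times [2]. Its generating function is a multiplicative average over the Airy point process [3]. The leading behavior at short time was found in [4], and the first two terms for general linear statistics go back to Basor and Widom [5].

Krajenbrink, Le Doussal and Prolhac [1] carried the expansion to order $t^3$. After extracting simple factorials, they found that every coefficient was a positive integer. They conjectured that this persists to all orders [1, Sec. II C], and asked whether the coefficients have a combinatorial meaning. The expansion was later recovered from the KP equation [6].

Okounkov's formula [7] turns the conjecture into a question about denominators of intersection numbers on moduli spaces of curves [8]. These denominators were studied by Itzykson and Zuber [9] and by Liu and Xu [10]. Recently Holmes [11] proved that the least common denominator of all Hodge integrals of genus $g$ is a Minkowski number.

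These results do not decide the conjecture. The upper bound of [11] allows the coefficients of [1] to have denominators exponentially large in $g$. The extremal examples of [10, 11] contain a large index, whereas the conjecture multiplies by the factorial of every index. One therefore has to understand how a prime $p$ enters the intersection numbers whose indices are all smaller than $p$.

We do this here. The conjecture is true for three orders beyond those computed in [1], and false at every order after that. The obstruction can be computed exactly.

### B. The model and the conjecture

Let $Z$ solve $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$, with $\xi$ a space-time white noise and $Z(x,0)=\delta(x)$. Put $H=\log Z(0,t)+t/12+\log\sqrt{4\pi t}$. With $\{\mathbf a_i\}$ the Airy point process, define

$$Q_t(\sigma)=\mathbb E_{\rm Ai}\exp\sum_i\varphi(\sigma e^{t^{1/3}\mathbf a_i}),\qquad \varphi(y)=\sum_{m\ge1}\varphi_my^m.\tag{1}$$

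For $\varphi(y)=-\log(1-y)$ and $\sigma\le0$, this equals $\mathbb E\exp(\sigma e^H/\sqrt{4\pi t})$ [2, 3]. For general $\varphi$ set

$$\mathfrak L_i=\frac1{\sqrt{4\pi}}\sum_{m\ge1}\varphi_m\,m^{i-1/2}\sigma^m.\tag{2}$$

In the KPZ case $\mathfrak L_i=\mathrm{Li}_{3/2-i}(\sigma)/\sqrt{4\pi}$. The expansion proposed in [1] is

$$\log Q_t=\frac{\mathfrak L_{-1}}{\sqrt t}+\int_0^\sigma\mathfrak L_1^2\,\frac{d\sigma}{\sigma}+\sum_{r\ge1}t^{r/2}\sum_{2g-2+n=r}\frac{2^{r+1-3g}}{(2g+1)!}\sum_{\mathbf d}\frac{c_g(\mathbf d)}{S(\mathbf d)}\prod_{i=1}^n\frac{\mathfrak L_{d_i+1}}{d_i!}.\tag{3}$$

Here $g\ge0$, $n\ge1$, and $\mathbf d$ runs over $d_1\ge\dots\ge d_n\ge0$ with $\sum d_i=3g-3+n$. The factor $S(\mathbf d)$ is the product of the factorials of the multiplicities in $\mathbf d$. The terms with $n$ factors $\mathfrak L$ come from the $n$-th cumulant of the sum in (1).

We read (3) as a formal series in $\sigma$ and $\sqrt t$, valid for every $\varphi$. This determines the *coefficients* $c_g(\mathbf d)$, since a polynomial $\varphi$ can give arbitrary values to finitely many $\mathfrak L_i(1)$. They are denoted $c_{r,q}(\mathbf n)$ in [1], with $q=g$ and $\mathbf n=\mathbf d$.

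**Conjecture** [1]. *All the coefficients $c_g(\mathbf d)$ are positive integers.*

The sum in [1] also carries the restriction $d_1\le r+2$. We drop it, because it omits terms of the first cumulant from order $t^{7/2}$ on. All our counterexamples satisfy it.

### C. Aim and main results

**Theorem I.1.**

*(i) For every $N\ge1$, the least common denominator of the coefficients with $r\le N$ is*

$$\prod_{5\le p\le N/2,\ p\text{ prime}}p.\tag{4}$$

*(ii) The coefficients with a given $r$ are all integers if and only if $r\le9$.*

*(iii) The coefficients with a given $n$ are all integers if and only if $n\le3$.*

Thus every prime $p\ge5$ first appears at order $t^p$, and its square never appears. No rescaling by $A^r$, with $A$ a fixed positive integer, can restore integrality.

The second result concerns the index $g$. Let $\Delta_g$ be the least common denominator of all the $c_g(\mathbf d)$ with this $g$. Let $s_p(m)$ be the sum of the digits of $m$ in base $p$.

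**Theorem I.2.** *The integer $\Delta_g$ is squarefree. Each of its prime factors satisfies $p\ge5$, $p-1\le g<p^3/2$ and $s_p(2g+1)\ge p$. Conversely, every prime $p\ge1+\sqrt{6g}$ with $s_p(2g+1)\ge p$ divides $\Delta_g$. As $g\to\infty$,*

$$\big(2-\sqrt3+o(1)\big)\sqrt{2g}\le\log\Delta_g\le\big(2+o(1)\big)\sqrt{2g}.\tag{5}$$

*In particular, the conjecture holds for only finitely many $g$.*

The product of the primes with $s_p(m)\ge p$ is the denominator of $B_m(x)-B_m(0)$, where $B_m$ is the Bernoulli polynomial [15]. The conjecture thus becomes true if $c_g(\mathbf d)$ is multiplied by this denominator for $m=2g+1$.

Section II identifies the coefficients and Section III bounds their denominators. Section IV proves the congruence that gives both the counterexamples and the absence of squares. The theorems are deduced in Section V.

### D. Known exact results

We write $v_p$ for the $p$-adic valuation, and $\langle\tau_{\mathbf d}\rangle_g=\langle\tau_{d_1}\cdots\tau_{d_n}\rangle_g=\int_{\overline{\mathcal M}_{g,n}}\prod\psi_i^{d_i}$. For $2g-2+n>0$, these numbers are positive if $\sum d_i=3g-3+n$ and zero otherwise.

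**1. Intersection numbers** [8]. Put $|x|=\sum x_i$ and $F_{g,n}(x)=\sum\langle\tau_{\mathbf d}\rangle_g\prod x_i^{d_i}$, summed over ordered tuples. By convention $F_{0,n}=|x|^{n-3}$ also for $n=1,2$. The string and dilaton equations are

$$F_{g,n+1}(x,0)=|x|F_{g,n}(x),\qquad\langle\tau_1\tau_{\mathbf d}\rangle_g=(2g-2+n)\langle\tau_{\mathbf d}\rangle_g,\tag{6}$$

the second for $2g-2+n>0$. One has $\langle\tau_0^2\tau_{3g}\rangle_g=1/(24^gg!)$ and $\langle\tau_2^3\rangle_2=7/240$. Moreover $v_2\langle\tau_{\mathbf d}\rangle_g\ge-3g-v_2(g!)$; see [10, Thm. 4.3] and [11, Thm. 1.4].

**2. Airy cumulants** [7, Thm. 1 and Sec. 2]. The joint cumulant of the variables $X(x_j)=\sum_ie^{x_j\mathbf a_i}$, $j=1,\dots,n$, is

$$\prod_{j=1}^n\sqrt{x_j/\pi}\;\sum_{g\ge0}2^{g-1}F_{g,n}(x).\tag{7}$$

**3. Gelfand–Dickey polynomials** [12, 13]. Let $u,u',u'',\dots$ be indeterminates, with total derivative $\partial$. Define $b=\sum_{d\ge0}b_d\lambda^{-d}$, with $b_0=1$, by

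$$(\lambda-2u)b^2-\tfrac\epsilon2\,bb''+\tfrac\epsilon4\,b'^2=\lambda.\tag{8}$$

Then $b_d\in\mathbb Z[\frac12][\epsilon,u,u',\dots]$ is homogeneous of degree $d$ in all these variables together. For $d\ge1$ its degree in $\epsilon$ is less than $d$. The polynomials $R_d=b_d/(2d-1)!!$ are the heat kernel coefficients of $\frac\epsilon2\partial^2+u$. In terms of a standard Brownian bridge $W$, this is the formal identity

$$\sum_{d\ge0}R_dz^d=\mathbb E\exp\Big(z\sum_{j\ge0}\frac{u^{(j)}}{j!}\int_0^1(\sqrt{\epsilon z}\,W_s)^j\,ds\Big).\tag{9}$$

Let $D_d$ be the derivation commuting with $\partial$ such that $D_du=\partial R_{d+1}$. There are polynomials $\Omega_{ij}$, homogeneous of degree $i+j+1$ and vanishing when all $u^{(l)}$ vanish, such that $\partial\Omega_{ij}=D_iR_{j+1}$.

**4. The Witten–Kontsevich theorem** [8, 12]. Put

$$\mathcal F=\sum_{g,n}\frac{\epsilon^g}{n!}\sum_{d_1,\dots,d_n}\langle\tau_{\mathbf d}\rangle_g\,t_{d_1}\cdots t_{d_n},\qquad\partial_d=\frac{\partial}{\partial t_d},\qquad U=\partial_0^2\mathcal F.$$

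Write $P[U]$ for the value of a polynomial $P$ at $u^{(j)}=\partial_0^jU$. Then

$$\partial_0\partial_d\mathcal F=R_{d+1}[U],\qquad\partial_i\partial_j\mathcal F=\Omega_{ij}[U],\qquad U=\sum_{d\ge0}t_dR_d[U].\tag{10}$$

The last identity is the derivative of the string equation. The first gives $\partial_d(P[U])=(D_dP)[U]$.

## II. The coefficients as intersection numbers

The following is a direct consequence of Okounkov's formula.

**Proposition II.1.** *The expansion (3) holds, with*

$$c_g(\mathbf d)=4^g\,(2g+1)!\;d_1!\cdots d_n!\;\langle\tau_{\mathbf d}\rangle_g.\tag{11}$$

*Proof.* The sum in (1) equals $\sum_m\varphi_m\sigma^mX(t^{1/3}m)$. By (7), for $r\ge1$ the genus $g$ part of its $n$-th cumulant, divided by $n!$, is

$$t^{r/2}\,2^{g-1+n}\sum_{d_1\ge\dots\ge d_n}\frac{\langle\tau_{\mathbf d}\rangle_g}{S(\mathbf d)}\prod_i\mathfrak L_{d_i+1}.$$

This gives (11), since $(g-1+n)-(r+1-3g)=2g$. The cases $(g,n)=(0,1),(0,2)$ give the first two terms of (3). ∎

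For example, $\langle\tau_4^2\rangle_3=607/1451520$ gives $c_3(4,4)=77696$, as tabulated in [1]. The positivity part of the conjecture follows from (11). Since $v_2(4^g(2g+1)!)=3g+v_2(g!)$, the prime $2$ divides no denominator.

## III. Upper bounds on the denominators

### A. Notation

Fix an odd prime $p=2h+1$ and write $g=kh+\gamma$ with $0\le\gamma<h$. Define

$$\delta=k-v_p\big((2g+1)!\big),\qquad L=\sum_i\lfloor d_i/p\rfloor.\tag{12}$$

Legendre's formula gives $s_p(2g+1)=\delta(p-1)+2\gamma+1$. Hence $\delta\ge0$, and $\delta\ge1$ if and only if $s_p(2g+1)\ge p$. The smallest integer with this digit sum is $(2\gamma+2)p^\delta-1$, so

$$g+1\ge(\gamma+1)\,p^\delta.\tag{13}$$

Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$, and put

$$\eta=\epsilon^h/p,\qquad\Lambda=\mathbb Z_{(p)}[\epsilon,\eta].$$

Thus $a\epsilon^g\in\Lambda$ means $v_p(a)\ge-k$.

We call a power series a *Hurwitz series* if all its partial derivatives at the origin lie in $\Lambda$. These series form a ring stable under differentiation. If $w$ is a Hurwitz series with $w(0)=0$, then so is $w^m/m!$: its derivatives at $0$ are sums, over set partitions into $m$ blocks, of products of derivatives of $w$. Such series can therefore be substituted into any Hurwitz series.

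We also use Gauss's lemma, in the following form. Multiplying a polynomial by a sum of distinct variables does not change the least valuation of its coefficients.

### B. The gain from large indices

**Lemma III.1.** *Put $w_1=u'-1$ and $w_j=u^{(j)}$ for $j\ne1$. Then $\sum R_dz^d=e^{\epsilon z^3/24}\sum\hat R_dz^d$, where $\hat R_0=1$ and each $\hat R_d$ is a $\Lambda$-linear combination of products $\prod_jw_j^{m_j}/m_j!$.*

The proof is in Appendix A. Part (a) of the next proposition is the upper bound predicted by Liu and Xu [10]. It serves here only as a tool.

**Proposition III.2.**

*(a) For $p\ge5$, $\mathcal F$ is a Hurwitz series, that is, $v_p\langle\tau_{\mathbf d}\rangle_g\ge-k$.*

*(b) For every odd $p$, $v_p(c_g(\mathbf d))\ge\min(0,L-\delta)$.*

*Proof.* Use the variables $\hat t_d=\sum_j\epsilon^jt_{d+3j}/(24^jj!)$. Then $\partial_0=\partial/\partial\hat t_0$, and (10) becomes

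$$U=\hat t_0+\sum_{d\ge1}\hat t_d\hat R_d[U].$$

Iteration from $U=\hat t_0$ determines $U$ degree by degree in $\hat t_1,\hat t_2,\dots$. At each step all the $w_j$ vanish at the origin. By Lemma III.1, $U$ is therefore a Hurwitz series in the $\hat t_d$. By (6), its $n$-th derivatives in these variables have the generating function $|x|^2G_n$, where

$$G_n=\sum_g\epsilon^gG_{g,n}=e^{-\epsilon\sum x_i^3/24}\sum_g\epsilon^gF_{g,n}.\tag{14}$$

So $|x|^2G_n$ has coefficients in $\Lambda$.

For $p\ge5$, the series $e^{\epsilon\sum x_i^3/24}$ also has coefficients in $\Lambda$. Gauss's lemma gives (a), and (b) follows from $v_p(d!)\ge\lfloor d/p\rfloor$.

Now let $p=3$, so that $k=g$. Every $G_{g,n}$ except $G_{0,1}$ and $G_{0,2}$ is a polynomial, because $F_{0,n}\sum x_i^3$ is always one. By Gauss's lemma its coefficients have valuation at least $-g$. For $d\ge3j$,

$$v_3\Big(\frac{d!}{24^jj!}\Big)=\lfloor d/3\rfloor+v_3(\lfloor d/3\rfloor!)-j-v_3(j!)\ge\lfloor d/3\rfloor-j\ge0.$$

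Inverting (14), we see that these polynomials contribute to $\prod d_i!\,\langle\tau_{\mathbf d}\rangle_g$ terms of valuation at least $L-g$.

For $n\le2$ there remains the term $F_{0,n}(\sum x_i^3)^g/(24^gg!)$. It is the product of $1/(24g)$, an integer polynomial, and $(\sum x_i^3)^{g-1}/(24^{g-1}(g-1)!)$. By the same inequality, its contribution has valuation at least $-v_3(3g)$. Since $3g$ divides $(2g+1)!$, (b) follows. ∎

### C. The gain from repeated indices

Let $\mathcal J=\Lambda[u,u',\dots]$ and $\Omega_{ijl}=D_l\Omega_{ij}$, so that $\partial_i\partial_j\partial_l\mathcal F=\Omega_{ijl}[U]$.

**Lemma III.3.** *For $d,i,j,l<p$, the polynomials $R_d$ and $\Omega_{ijl}$ belong to $\mathcal J$. For $i,j,l<h$, $\Omega_{ijl}$ has coefficients in $\mathbb Z_{(p)}[\epsilon]$.*

*Proof.* Let $d\le p$. The terms of $R_d$ of degree at least $h$ in $\epsilon$ lie in $\mathcal J$, since $v_p((2d-1)!!)\le1$. By Lemma III.1, the other terms are combinations of the products $\prod w_j^{m_j}/m_j!$ with coefficients in $\mathbb Z_{(p)}[\epsilon]$. Homogeneity gives $\sum m_j<p$, except for the term $u^p/p!$ of $R_p$.

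Hence $R_d\in\mathcal J$ for $d<p$, and $R_p-u^p/p!\in\mathcal J$. It follows that $D_l$ preserves $\mathcal J$ and that $\partial\Omega_{ij}=D_iR_{j+1}\in\mathcal J$.

Write $P_{,m}$ for the partial derivative of $P$ with respect to $u^{(m)}$. For $m\ge1$ one has $(\partial P)_{,m}=\partial(P_{,m})+P_{,m-1}$. Descending induction on $m$ gives $(\Omega_{ij})_{,m}\in\mathcal J$ for all $m\ge0$. Therefore

$$\Omega_{ijl}=\sum_m(\Omega_{ij})_{,m}\,D_lu^{(m)}\in\mathcal J.$$

For $i,j,l<h$ only $R_1,\dots,R_h$ occur. They have coefficients in $\mathbb Z_{(p)}[\epsilon]$, and the same argument applies over that ring. ∎

Suppose that $\mathbf d$ has at least three entries smaller than $p$. Remove three of them. For $d<p$, let $m_d$ be the multiplicity of $d$ among the remaining entries, and put $M=\sum_{d<p}\lfloor m_d/p\rfloor$.

**Proposition III.4.** *In this situation, $v_p(c_g(\mathbf d))\ge M-2L-\delta$.*

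*Proof.* Let $i,j,l$ be the removed entries. For every entry $d\ge p$, apply $(2d+1)!!\,D_d$ to $\Omega_{ijl}$. These derivations preserve $\mathcal J$, so the result lies in $\mathcal J$. Evaluate it at $U$ and set $t_d=0$ for $d\ge p$.

By Lemma III.3, iteration of the last identity in (10) shows that the restricted $U$ lies in $\Lambda[[t_0,\dots,t_{p-1}]]$. Extracting the coefficient of $\prod t_d^{m_d}$ gives

$$v_p\langle\tau_{\mathbf d}\rangle_g\ge-k+\sum_{d<p}v_p(m_d!)-\sum_{d_i\ge p}v_p\big((2d_i+1)!!\big).$$

Finally, for $d\ge p$, Legendre's formula gives

$$v_p\big((2d+1)!!/d!\big)=v_p\big((2d+1)!\big)-2v_p(d!)\le\lfloor\log_p(2d+1)\rfloor\le2\lfloor d/p\rfloor.$$

Inserting these bounds in (11) proves the claim. ∎

### D. Summary

**Proposition III.5.** *If a prime $p$ divides the denominator of $c_g(\mathbf d)$, then $p\ge5$, $L<\delta\le2$ and $p-1\le g<p^3/2$.*

*Proof.* We know that $p$ is odd. Proposition III.2 gives $L\le\delta-1$, so $g\ge p-1$ by (13). Proposition III.4 gives $M\le3(\delta-1)$. If fewer than three entries are smaller than $p$, we set $M=0$.

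Now bound $3g-3=\sum(d_i-1)$. Use $m_d\le p\lfloor m_d/p\rfloor+p-1$ for $2\le d<p$, and $d-1\le(2p-2)\lfloor d/p\rfloor$ for $d\ge p$. This gives

$$\begin{aligned}3g-3&\le3(p-2)+\tfrac12(p-1)^2(p-2)+p(p-2)M+(2p-2)L\\&\le3(p-2)+\tfrac12(p-1)^2(p-2)+(\delta-1)(3p^2-4p-2).\end{aligned}\tag{15}$$

With (13), it follows that $p^\delta\le g+1\le p^3/6+(\delta-1)p^2$. This is impossible for $\delta\ge3$. For $\delta\le2$ it gives $g<p^3/2$.

For $p=3$, (15) reads $3g-3\le5+13(\delta-1)$. The case $\delta=2$ requires $g\ge8$ and is excluded. The case $\delta=1$ forces $g=2$ and all $d_i\le2$. Then (6) makes $\langle\tau_{\mathbf d}\rangle_2$ an integer multiple of $\langle\tau_2^3\rangle_2=7/240$. The single factor $3$ in this denominator is cancelled by $5!$. ∎

## IV. The Witten–Kontsevich solution modulo $p$

In this section $p\ge5$, and we set $t_d=0$ for $d\ge p$. Two Hurwitz series are congruent, written $\equiv$, if their derivatives at the origin agree in

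$$\Lambda/p\Lambda=\mathbb F_p[\epsilon,\eta]/(\epsilon^h).$$

The coefficient of $\epsilon^\gamma\eta^k$ in $\mathcal F$ then records the residues of $p^k\langle\tau_{\mathbf d}\rangle_{kh+\gamma}$. A superscript $\circ$ denotes the part of degree less than $h$ in $\epsilon$, taken before reduction. Thus $\mathcal F^\circ$ and $U^\circ$ contain only the genera below $h$.

Call $t_0,\dots,t_{h-1}$ the *low* times and $t_{h+1},\dots,t_{2h}$ the *high* times. For a high time put $\theta_d=p\,t_d/(2d+1)!!$, which is a unit multiple of $t_d$. Define

$$V_i=-\frac{(2i+1)!!}2\sum_{\substack{h<d,e\le2h\\d+e=3h+1+i}}\theta_d\theta_e,\qquad\tilde t_i=t_i+\eta V_i.\tag{16}$$

Note that $V_i=0$ for $i\ge h$. So the substitution $\mathbf t\mapsto\tilde{\mathbf t}$ shifts the low times by functions of the high ones. It commutes with $\partial_0,\dots,\partial_{h-1}$, and its inverse is $\mathbf t\mapsto\mathbf t-\eta V$.

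**Theorem IV.1.** *Let $p\ge5$ and $t_d=0$ for $d\ge p$. Then*

$$U(\mathbf t)\equiv U^\circ(\tilde{\mathbf t}).\tag{17}$$

*Moreover, $\mathcal F(\mathbf t)-\mathcal F^\circ(\tilde{\mathbf t})$ has degree at most $8$ in $\eta$ modulo $p$.*

In words, a pair $\tau_d\tau_e$ of high indices acts as a single $\tau_{d+e-3h-1}$. Each such pair uses $h$ units of genus and produces one factor $1/p$.

### A. Consequences of the string equation

For $1\le j\le h$ we claim that

$$\partial_0^{p-1}R_j[U]=\partial_0^p\partial_{j-1}\mathcal F\equiv(-1)^{j-1}t_{p-j}.\tag{18}$$

By (6), the derivatives of $\partial_0^p\partial_{j-1}\mathcal F$ at the origin are coefficients of $\epsilon^g|x|^pF_{g,n}$. The relevant monomials have first exponent $j-1$ and all exponents smaller than $p$.

If $2g-2+n>0$, these coefficients vanish modulo $p\Lambda$, by Proposition III.2(a) and $|x|^p\equiv\sum x_i^p$. The case $(g,n)=(0,1)$ gives $x_1^{p-2}$, which does not contribute. The case $(0,2)$ gives $(x_1+x_2)^{p-1}$, and $\binom{p-1}{j-1}\equiv(-1)^{j-1}$. This proves (18).

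Taking $j=1$ shows that $\partial_0^pU\equiv0$. Since $\partial_0^p$ is a derivation modulo $p$, we get $\partial_0^pP[U]\equiv0$ for all $P\in\mathcal J$.

### B. The polar part of the Gelfand–Dickey polynomials

Write $1/b=\sum_j\alpha_j\lambda^{-j}$. Appendix B proves the two identities

$$(1-2j)\alpha_j-b_j\in\partial\big(\mathbb Z[\tfrac12][\epsilon,u,u',\dots]\big),\tag{19}$$

$$b_d=-\epsilon^h\sum_{j=1}^{d-h}b_{d-h-j}\,\partial^{p-1}\alpha_j\quad\text{in }\mathbb F_p[\epsilon,u,u',\dots],\quad h<d<p.\tag{20}$$

From (18) and (19), for $1\le j\le h$,

$$\partial_0^{p-1}\alpha_j[U]\equiv(-1)^j(2j-3)!!\;t_{p-j}\equiv\theta_{p-j}.$$

The last step is Wilson's theorem, in the form

$$-1\equiv\frac{(2p-1)!!}p\equiv\frac{(2p-2j+1)!!}p\,(-1)^{j-1}(2j-3)!!.$$

For $d\le h$ one has $R_d=R_d^\circ$. For $h<d<p$, write $R_d=R_d^\circ+\eta R_d^\bullet$. Both $R_d^\circ$ and $R_d^\bullet$ have coefficients in $\mathbb Z_{(p)}[\epsilon]$, by Lemma III.3 and $v_p((2d-1)!!)=1$. Modulo $p$, the polynomial $b_d$ equals $\frac{(2d-1)!!}{p}\epsilon^hR_d^\bullet$.

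Cancel $\epsilon^h$ in the polynomial identity (20), and then evaluate at $U$. With $e=p-j$ and $i=d+e-3h-1$, we obtain

$$t_dR_d^\bullet[U]\equiv-(2d+1)\,\theta_d\sum_{e\le2h,\ i\ge0}(2i-1)!!\;\theta_eR_i[U].$$

Sum over $d$ and symmetrize in $d$ and $e$. This replaces $2d+1$ by $d+e+1=3h+2+i$, which is $(2i+1)/2$ modulo $p$. Hence

$$\sum_{h<d<p}t_dR_d^\bullet[U]\equiv\sum_{i<h}V_iR_i[U].$$

### C. Proof of Theorem IV.1

The last identity of (10) now reads

$$U\equiv\sum_{d<p}\tilde t_d\,R_d^\circ[U].\tag{21}$$

This equation has at most one solution modulo $p$. Indeed $R_0^\circ=1$, and each $\tilde t_d$ with $d\ge1$ has positive degree in $t_1,\dots,t_{p-1}$. So (21) is a recursion in that degree.

The series $U^\circ-\sum t_dR_d^\circ[U^\circ]$ is divisible by $\epsilon^h$, and its derivatives at the origin lie in $\mathbb Z_{(p)}[\epsilon]$. Since $\epsilon^h=p\eta$, it is congruent to zero. Thus $U^\circ(\tilde{\mathbf t})$ also solves (21), which proves (17).

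Next put $\Psi=\mathcal F(\mathbf t)-\mathcal F^\circ(\tilde{\mathbf t})$ and work modulo $p$. By Lemma III.3 and (17),

$$\partial_i\partial_j\partial_l\mathcal F\equiv\Omega_{ijl}[U^\circ](\tilde{\mathbf t})\qquad(i,j,l<p).$$

For $i,j,l<h$, the polynomial $\Omega_{ijl}$ has coefficients in $\mathbb Z_{(p)}[\epsilon]$. The argument just given then shows $\Omega_{ijl}[U^\circ]\equiv\partial_i\partial_j\partial_l\mathcal F^\circ$. So $\partial_i\partial_j\partial_l\Psi\equiv0$. For a Hurwitz series, this means that $\Psi$ has degree at most $2$ in the low times.

For arbitrary $i,j,l<p$, the polynomial $\Omega_{ijl}$ is homogeneous of degree at most $6h+1<7h$. Hence $\Omega_{ijl}[U^\circ]$ has degree at most $6$ in $\eta$. Three derivatives of $\mathcal F^\circ(\tilde{\mathbf t})$ produce at most three factors $\eta$ by the chain rule. Therefore $\partial_i\partial_j\partial_l\Psi\equiv Y(\tilde{\mathbf t})$, where $Y$ has degree at most $6$ in $\eta$.

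The inverse substitution shows that $Y$ has degree at most $2$ in the low times. So $Y(\tilde{\mathbf t})$ has degree at most $8$ in $\eta$. This covers all terms of $\Psi$ of degree at least $3$ in $\mathbf t$. The remaining terms have degree at most $1$ in $\eta$, because $V$ is quadratic and because $g<2h$ when $n\le2$ and all $d_i<p$. ∎

## V. Application to the short time expansion

### A. The denominators are squarefree

Suppose that $v_p(c_g(\mathbf d))\le-2$. Propositions III.2 and III.5 force $p\ge5$, $\delta=2$, all $d_i<p$, and $v_p\langle\tau_{\mathbf d}\rangle_g=-k$. By (13),

$$k\ge2(\gamma+1)(p+1)>8.$$

By Theorem IV.1, the coefficient of $\epsilon^\gamma\eta^k$ in $\mathcal F^\circ(\mathbf t+\eta V)$ is then nonzero modulo $p$. This coefficient is a sum of $k$-th derivatives of the genus $\gamma$ part of $\mathcal F$, multiplied by the Hurwitz series $\prod V_i^{l_i}/l_i!$. Hence some intersection number of genus $\gamma$, with $n'\ge k$ indices all smaller than $p$, is nonzero modulo $p$.

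If $\gamma=0$, this number is $(n'-3)!$ divided by a unit. So $n'\le p+2<k$, a contradiction.

Let $\gamma\ge1$. The number contains at most $p-1$ indices $0$, by the string equation and $|x|^p\equiv\sum x_i^p$. It contains at most $p$ indices $1$, since otherwise the dilaton equation produces $p$ consecutive factors. By the dimension constraint, it contains at most $3\gamma-3+(p-1)$ other indices. So $n'\le3p+3\gamma-5<k$, again a contradiction.

### B. The first three cumulants

Suppose that $n\le3$ and that $p$ divides the denominator of $c_g(\mathbf d)$. From $\sum d_i\le n(p-1)+pL$ and Proposition III.5,

$$3g-3\le n(p-2)+p(\delta-1),\qquad\delta\in\{1,2\}.$$

Since $g\ge p^\delta-1$, this forces $g=p-1$ and $\mathbf d=(p-1,p-1,p-1)$. Appendix C shows that $v_p\langle\tau_{p-1}^3\rangle_{p-1}\ge-1$. As $p$ divides $(2p-1)!$, this is a contradiction. So all coefficients with $n\le3$ are integers.

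In particular, a prime $p$ can divide a denominator only if $n\ge4$ and $g\ge p-1$. This requires $r\ge2p$.

### C. Counterexamples, and proof of Theorem I.1

Let $p\ge5$ and $g=p-1$, so that $k=2$, $\gamma=0$ and $\delta=1$. In (17), keep only $t_1$ and the high times. Consider the terms of the coefficient of $\epsilon^0\eta^2$ that have degree four in the high times. They are

$$\frac12\sum_{i,j,m}V_iV_j\,\langle\tau_0^2\tau_i\tau_j\tau_1^m\rangle_0\,\frac{t_1^m}{m!}=V_0V_1\sum_{m\ge0}(m+1)!\,\frac{t_1^m}{m!}.$$

Since $h\ge2$, both $V_0$ and $V_1$ are nonzero polynomials modulo $p$. Their product has degree $4<p$, so one of its fourth derivatives is a unit. Hence there are high indices $e_1,\dots,e_4$ such that

$$v_p\langle\tau_0^2\tau_1^m\tau_{e_1}\tau_{e_2}\tau_{e_3}\tau_{e_4}\rangle_{p-1}=-2\qquad(0\le m\le p-2).\tag{22}$$

Take $m=0$ and apply the string equation once, and then again. Each time, at least one resulting term has valuation $-2$.

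We thus obtain intersection numbers of genus $p-1$ and valuation $-2$, with all indices smaller than $p$, for every $n$ with $4\le n\le p+4$. By (11), **the prime $p$ divides a denominator at every order $r$ with $2p\le r\le3p$.**

Part (i) of Theorem I.1 now follows from Proposition III.5 and Sections V A and V B. Part (iii) follows from Section V B and the choice of a prime $p\ge\max(5,n-4)$.

For (ii), the case $r\le9$ is contained in (i). For each $r\ge10$ we need a prime $p\ge5$ in $[r/3,r/2]$. The primes $5,7,11,17,23,29$ cover $10\le r\le87$. For larger $r$, use the fact that $[x,6x/5]$ contains a prime whenever $x\ge25$ [17]. ∎

*Remark.* The first failure can be seen directly. The known value $\langle\tau_4\tau_3^3\rangle_4=185251/8294400$ gives, at order $t^5$,

$$c_4(4,3,3,3)=\frac{53779106304}{5}.$$

This value is not used in the proofs.

### D. Fixed genus, and proof of Theorem I.2

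The necessary conditions on the prime factors of $\Delta_g$ come from Proposition III.5. Squarefreeness was shown in Section V A.

Conversely, let $(p-1)^2\ge6g$ and $s_p(2g+1)\ge p$. Then $g\ge p-1$, so $p\ge7$. The case $p=7$ forces $g=6$, which was treated in Section V C.

Assume $p\ge11$. The hypothesis gives $k\le2h/3$. Since $\delta\ge1$, we have $2g+1<kp$, that is, $2\gamma+1<k$. Therefore $3\gamma<h$ and $2\gamma+k<p$.

Keep only $t_{3\gamma}$, $t_{h+2}$ and $t_{2h}$ in (17). The only nonzero shifts are $V_1=-3\theta_{h+2}\theta_{2h}$ and $V_{h-1}$, which is a multiple of $\theta_{2h}^2$. So the monomial $\epsilon^\gamma\eta^k\,t_{3\gamma}t_{h+2}^kt_{2h}^k$ arises only from the term

$$\langle\tau_0^2\tau_{3\gamma}\tau_1^k\rangle_\gamma\;t_{3\gamma}\frac{V_1^k}{k!},\qquad\text{where}\quad\langle\tau_0^2\tau_{3\gamma}\tau_1^k\rangle_\gamma=\frac{(2\gamma+k)!}{(2\gamma)!\,24^\gamma\gamma!}.$$

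All the numerical factors are units. Hence

$$v_p\langle\tau_0^2\,\tau_{3\gamma}\,\tau_{h+2}^k\,\tau_{2h}^k\rangle_g=-k.\tag{23}$$

All indices are smaller than $p$, so the corresponding coefficient has valuation $-\delta<0$.

It remains to prove (5). Bordellès, Luca, Moree and Shparlinski [16, Thm. 1.7] proved that

$$\sum_{p>\sqrt m,\ s_p(m)\ge p}\log p=(1+o(1))\sqrt m.$$

Take $m=2g+1$ and use the prime number theorem. Adding all primes up to $\sqrt m$ contributes $(1+o(1))\sqrt m$, which gives the upper bound. Removing all primes between $\sqrt m$ and $1+\sqrt{6g}$ loses at most $(\sqrt3-1+o(1))\sqrt m$, which gives the lower bound. ∎

## VI. Conclusions

The integrality observed in [1] extends exactly to order $t^{9/2}$, and to all orders for exactly the first three cumulants. With the proposed normalization, the coefficients therefore cannot in general count combinatorial objects. They miss integrality only by squarefree factors, and the primorial (4) is the optimal common correction up to a given order.

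Two questions remain. We have not determined which primes between $(2g)^{1/3}$ and $1+\sqrt{6g}$ divide $\Delta_g$, so the constants in (5) do not match. It would also be interesting to extend the congruence (17) to all KdV times and to higher powers of $p$.

## Appendix A: Proof of Lemma III.1

Let $\{s\}$ denote the fractional part, and put $\rho(s)=\{s\}(1-\{s\})$. The Brownian bridge satisfies

$$2\,\mathbb E[W_sW_{s'}]=\rho(s)+\rho(s')-\rho(s-s'),\qquad2\,\mathbb E\Big[W_s\int_0^1W\Big]=\rho(s),\qquad\mathbb E\Big[\Big(\int_0^1W\Big)^2\Big]=\frac1{12}.$$

Insert $u'=1+w_1$ in (9), and let $m=\sum m_j$. The coefficient of $\prod w_j^{m_j}/m_j!$ is $z^m$ times the coefficient of a monomial in $a_1,\dots,a_m$ in

$$\int_{[0,1]^m}\mathbb E\,e^{\sqrt{\epsilon z}\,(z\int W+\sum a_iW_{s_i})}\,ds=e^{\epsilon z^3/24}\int_{[0,1]^m}\exp\Big(-\frac{\epsilon z}2\sum_{0\le i<j\le m}a_ia_j\,\rho(s_j-s_i)\Big)ds.$$

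Here $s_0=0$ and $a_0=-z-a_1-\dots-a_m$. So it suffices to prove that, for all integers $\mu_{ij}\ge0$,

$$v_p\int_{[0,1]^m}\prod_{i<j}\frac{\rho(s_j-s_i)^{\mu_{ij}}}{\mu_{ij}!}\,ds\;\ge\;-\frac{2\sum\mu_{ij}}{p-1}.\tag{A1}$$

We use repeatedly that $v_p((l+1)!)\le l/(p-1)$.

**1. Reduction to Bernoulli polynomials.** Niven's polynomial $P(s)=s^\mu(1-s)^\mu/\mu!$ has integer derivatives at $0$ and $1$. Its Bernoulli expansion is

$$P(s)=\frac{\mu!}{(2\mu+1)!}+\sum_{l=1}^{2\mu}\big(P^{(l-1)}(1)-P^{(l-1)}(0)\big)\frac{B_l(s)}{l!}.$$

The constant term has valuation at least $-2\mu/(p-1)$. Thus (A1) follows from

$$v_p\int_{[0,1]^m}\prod_{i<j}\frac{B_{l_{ij}}(\{s_j-s_i\})}{l_{ij}!}\,ds\;\ge\;-\frac{\sum l_{ij}}{p-1}\qquad(l_{ij}\ge0).\tag{A2}$$

These integrals are of the type evaluated by Szenes [18]. We give a direct proof of the bound.

**2. Proof of (A2).** Let $\mathcal O$ be the ring of rational power series in variables $y_{ij}$ whose coefficients of total degree $l$ have valuation at least $-l/(p-1)$. It is stable under integer linear substitutions. For an integer linear form $y$, it contains $e^y$, $(e^y-1)/y$ and $y/(e^y-1)$.

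The generating function of the integrals in (A2) is $K_m\prod y_{ij}/(e^{y_{ij}}-1)$, where

$$K_m=\int_{[0,1]^m}\exp\Big(\sum_{0\le i<j\le m}y_{ij}\{s_j-s_i\}\Big)ds.$$

We show by induction that $K_m\in\mathcal O$, starting from $K_0=1$.

Regard the integrand as a function of $s_m$ on the circle. Its logarithmic derivative is $\sum_iy_{im}$, except at the points $s_m=s_i$, where one factor jumps from $e^{y_{im}}$ to $1$. Its total change around the circle is zero, so

$$\Big(\sum_{i<m}y_{im}\Big)K_m=\sum_{i<m}(e^{y_{im}}-1)\,K^{(i)}.$$

Here $K^{(i)}$ is the integral of the other factors, taken at $s_m=s_i$.

Since $\{-s\}=1-\{s\}$ almost everywhere, $K^{(i)}$ is the exponential of an integer linear form times $K_{m-1}$ evaluated at integer linear forms. So $K^{(i)}\in\mathcal O$, and the right side lies in $\sum_iy_{im}\mathcal O$. Its part of degree $l+1$ therefore has valuation at least $-l/(p-1)$. Gauss's lemma gives $K_m\in\mathcal O$. ∎

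## Appendix B: Proof of the identities (19) and (20)

Put $y=\sqrt{\lambda/\epsilon}\,/b$ and $\chi_\pm=b'/(2b)\pm y$. Equation (8) is equivalent to the Riccati equation

$$\chi_\pm'+\chi_\pm^2=(\lambda-2u)/\epsilon.\tag{B1}$$

**1. Identity (19).** Differentiate (B1) in $\lambda$, multiply by $b$, and add the equations for the two signs. The result is

$$2\sqrt\lambda\,\partial_\lambda\big(\sqrt\lambda/b\big)=b-\tfrac\epsilon2\,\partial\big(b\,\partial_\lambda(b'/b)\big).$$

The coefficient of $\lambda^{-j}$ gives (19).

**2. Identity (20).** This is a $p$-curvature computation. Work with Laurent series in $\lambda^{-1/2}$ over $\mathbb F_p[\epsilon^{\pm1/2},u,u',\dots]$. By (B1) and induction on $m$,

$$(\partial+\chi_\pm)^m1=A_m+C_m\chi_\pm,$$

where $A_m$ and $C_m$ are polynomials in $\lambda$ that do not depend on the sign.

Jacobson's formula [19] states that $(\partial+\chi)^p1=\chi^p+\partial^{p-1}\chi$ in any commutative differential ring of characteristic $p$. Subtracting the equations for the two signs gives $C_p\,y=y^p+\partial^{p-1}y$. Equivalently,

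$$C_p=(\lambda/\epsilon)^h\,b^{1-p}+b\,\partial^{p-1}(1/b).$$

In characteristic $p$ we have $b^{-p}=1+O(\lambda^{-p})$. For $h<d<p$, the polynomial $C_p$ has no term $\lambda^{h-d}$. The vanishing of this coefficient on the right side is (20). ∎

## Appendix C: The three-point number $\langle\tau_{p-1}^3\rangle_{p-1}$

Let $p\ge5$. Put $A=x_1x_2(x_1+x_2)$ and $P=(x_1+x_2)(x_2+x_3)(x_3+x_1)$. In the notation (14), Zagier's three-point formula (see [14]) reads

$$|x|\,G_{g,3}=\frac1{2\cdot8^g\,(g+1)!}\sum_{\rm cyclic}(x_1+x_2)\sum_{i=0}^g\frac{2^i\,i!}{(2i+1)!!}\,A^iP^{g-i}.$$

For $g<p-1$, the coefficients of $G_{g,3}$ have valuation at least $-1$. Hence $p^2F_{p-1,3}\equiv p^2G_{p-1,3}$ modulo $p$.

In $p^2G_{p-1,3}$ only the terms $i=h+l$ with $0\le l\le h$ survive. The numbers $\beta_l=p\,2^{h+l}(h+l)!/(2h+2l+1)!!$ are units, and for $l<h$ they satisfy

$$\frac{\beta_{l+1}}{\beta_l}\equiv\frac{2l+1}{2l+2}\equiv-\frac{h-l}{l+1}.$$

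So $\beta_l\equiv(-1)^l\binom hl\beta_0$, and $p$ times the inner sum is congruent to $\beta_0A^h(P-A)^h$.

Now $A(P-A)=x_1x_2x_3\,|x|\,(x_1+x_2)^2$. Therefore $p^2F_{p-1,3}$ is congruent to a constant multiple of

$$(x_1x_2x_3)^h\,|x|^{h-1}\,(x_1^p+x_2^p+x_3^p).$$

This polynomial does not contain $(x_1x_2x_3)^{p-1}$. Hence $v_p\langle\tau_{p-1}^3\rangle_{p-1}\ge-1$. ∎
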